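\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{hyperref}

\begin{document}
\title{Dependence and unary approximate inclusion: one missing value makes finite implication undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Dependence and unary approximate inclusion}
\institute{}
\maketitle

\begin{abstract}
Finite implication for functional dependencies and unary inclusion dependencies is decidable in PTIME. We ask whether this remains true when the inclusions are approximate in one of Häggblom's two senses. If the number of missing values has a fixed bound, the problem is undecidable. This holds even when one inclusion may miss one value, all other inclusions are exact, and every functional dependency has one or two attributes on its left-hand side. With only unary functional dependencies, the problem is coNP-complete. If the bound is relative to the size of the database, the problem stays in PTIME for functional dependencies with nonempty left-hand sides, but a single empty left-hand side makes it undecidable. All results concern finite uni-relational databases and are stated in team semantics.
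\end{abstract}

\section{Introduction}

A referential constraint in a real database may fail for a few values and still be informative. Häggblom \cite{Haggblom} models this by two approximate versions of the inclusion atom $x\subseteq y$. The \emph{quantity} atom $x\subseteq_n y$ lets $y$ miss $n$ values of $x$, and the \emph{ratio} atom $x\subseteq_p y$ lets it miss $p|T|$ values, where $|T|$ is the number of rows. Her proof systems for the two are almost identical, and a shortest path algorithm decides unary implication for both.

She motivates the unary case by the good complexity of unary inclusion dependencies, citing Cosmadakis, Kanellakis and Vardi \cite{CKV}. Their theorem says that finite implication is in PTIME even when unary inclusion dependencies are combined with arbitrary functional dependencies. We ask whether this theorem survives approximation.

The two kinds of constraints do interact. Let $x:=\mathit{EMPLOYEE}$ and $y:=\mathit{MENTOR}$. Suppose that each employee has one mentor, and that all but three employees serve as mentors. Then there are no more mentors than employees, so at most three mentors are not employees. In symbols, $x\to y$ and $x\subseteq_3 y$ imply $y\subseteq_3 x$.

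Table~\ref{results} gives the answer, which separates the two approximations. For quantity atoms, changing a single subscript from $0$ to $1$ leads from PTIME to undecidability. Consequently, there is no effective complete proof system. The proof also yields a statement about exact dependencies: the problem of \cite{CKV} becomes undecidable if one attribute is restricted to two values. For ratio atoms, we extend the theorem of \cite{CKV} by linear programming, provided that no attribute is declared constant. We show that this proviso is necessary.

\begin{table}[t]
\centering
\caption{Finite implication for unary approximate inclusion atoms with dependence atoms. The arity of a dependence atom is the length of its left-hand side.}
\label{results}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Dependence atoms & Quantity & Ratio\\
\midrule
none & PTIME \cite{Haggblom} & PTIME \cite{Haggblom}\\
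arity $1$ & coNP-complete (Thm.~\ref{conp}) & PTIME (Thm.~\ref{ptime})\\
arity at least $1$ & undecidable (Thm.~\ref{undec}) & PTIME (Thm.~\ref{ptime})\\
any arity & undecidable (Thm.~\ref{undec}) & undecidable (Thm.~\ref{undecratio})\\
\bottomrule
\end{tabular}
\end{table}

The classical undecidability results for functional and inclusion dependencies \cite{Mitchell,CV} need inclusions of arity at least two. The unary setting of \cite{CKV} has been extended, with decidability results, to query answering \cite{AB}, to independence atoms with unary functional dependencies \cite{HKL}, and to marginal distributions \cite{Hirvonen}. Approximate functional dependencies on their own were recently revisited in \cite{FHHH}. We know of no earlier work on implication that combines functional dependencies with approximate inclusion. We reduce from a tiling problem, as is done in \cite{TW} for a description logic with path functional dependencies. Our language has neither constants nor Boolean connectives, so both the tiles and the grid must be obtained by counting values.

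\section{Preliminaries}

A team $T$ is a finite set of assignments, or \emph{rows}, over a common set of variables \cite{Vaananen}. For a sequence of variables $\bar u$, let $T[\bar u]:=\{s(\bar u)\mid s\in T\}$. For single variables $u$ and $v$ we put
\[
\#u:=|T[u]|\qquad\text{and}\qquad d(u,v):=|T[u]\setminus T[v]|,
\]
and call $\#u$ the \emph{size} of $u$. The rows with a given value of $u$ form a \emph{class} of $u$.

\begin{definition}[\cite{Haggblom}]
For $n\in\mathbb N$, the quantity atom $u\subseteq_n v$ holds in $T$ if $d(u,v)\leq n$. For $p\in[0,1]\cap\mathbb Q$, the ratio atom $u\subseteq_p v$ holds in $T$ if $d(u,v)\leq p|T|$.
\end{definition}

All our inclusion atoms are unary, and the two kinds are never mixed. Atoms with approximation $0$ are called \emph{exact} and written $u\subseteq v$. We write $u\equiv v$ for the pair $u\subseteq v$, $v\subseteq u$.

The dependence atom ${=}(\bar u,v)$, which we write as $\bar u\to v$, holds if any two rows that agree on $\bar u$ also agree on $v$. Its arity is $|\bar u|$. For arity $0$ we get the \emph{constancy atom} ${=}(v)$. We write $v\leftrightarrow\bar u$ for $\bar u\to v$ together with $v\to u$ for each $u$ in $\bar u$.

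The implication problem asks, for a finite set of atoms $\Sigma\cup\{\varphi\}$ with numbers in binary, whether $\Sigma\models\varphi$, that is, whether every finite team satisfying $\Sigma$ satisfies $\varphi$. We let $V$ be the set of variables in the atoms under discussion. Our counterexample teams use only these variables, so it does not matter whether further ones are allowed.

Let $F$ be a set of dependence atoms. A set $C\subseteq V$ is \emph{closed} if, for each $\bar u\to v$ in $F$, it contains $v$ whenever it contains $\bar u$. Intersections of closed sets are closed. The \emph{agreement set} of two rows is the set of variables on which they agree, and $T\models F$ if and only if all agreement sets are closed. We also use the following immediate facts.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item If $T\models u\to v$, then $\#v\leq\#u$, with equality if and only if $T\models v\to u$.
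\item The function $d$ obeys the triangle inequality, and $d(u,v)-d(v,u)=\#u-\#v$.
\item Renaming the values of one variable injectively changes neither $|T|$, nor the sizes, nor the truth of dependence atoms.
\item Dependence atoms of positive arity are preserved under \emph{disjoint unions}, that is, unions of teams that have no value in common.
\end{enumerate}

To \emph{standardize} a team is to rename its values so that $T[u]=\{1,\dots,\#u\}$ for each $u$. Afterwards $d(u,v)=\max\{0,\#u-\#v\}$. More general intervals are needed to refute an inclusion atom. For $f,g:V\to\mathbb Q$, let
\[
\delta_{f,g}(u,v):=\max\{0,\ f(u)-f(v),\ g(u)-g(v),\ (f+g)(u)-(f+g)(v)\}.
\]

\begin{lemma}\label{intervals}
Let $T$ be a team and $x,y\in V$.
\begin{enumerate}[label=(\alph*)]
\item There are $f,g:V\to\mathbb N$ such that $f(x)-f(y)=d(x,y)$ and, for all $u,v\in V$, $f(u)+g(u)=\#u$ and $\delta_{f,g}(u,v)\leq d(u,v)$.
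\item If $f,g:V\to\mathbb N$ satisfy $f(u)+g(u)=\#u$ for all $u$, then the values can be renamed so that $d=\delta_{f,g}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $A=T[x]\setminus T[y]$, $f(u)=|T[u]\cap A|$ and $g(u)=|T[u]\setminus A|$. For (b), rename $T[u]$ to the integer interval $\{1-g(u),\dots,f(u)\}$. Then $d(u,v)=\max\{0,f(u)-f(v)\}+\max\{0,g(u)-g(v)\}=\delta_{f,g}(u,v)$.
\qed\end{proof}

\section{Quantity approximate inclusion with dependence}

A \emph{tile} is a unit square with a colour on each side. A finite nonempty set $W$ of tiles \emph{tiles periodically} if, for some $k\geq1$, there is a map $\mathbb Z_k^2\to W$ under which adjacent sides have equal colours. Gurevich and Koryakov \cite{GK} proved that this property of $W$ is undecidable.

Our reduction has three steps. First, one two-valued variable lets us impose any fixed finite table on a team. Second, an atom $e\subseteq_1 o$ can stand in for a two-valued variable. Third, a suitable table enforces a linear equation between unbounded sizes, and this equation makes the rows form a grid.

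\begin{definition}
Let $\Theta$ be a finite set with $|\Theta|\geq4$, and take a variable $t_\pi$ for each partition $\pi$ of $\Theta$. The set $\Delta_\Theta$ consists of the following atoms.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item $t_\pi t_{\pi'}\to t_{\pi''}$, whenever the coarsest common refinement of $\pi$ and $\pi'$ refines $\pi''$. For $\pi=\pi'$, this is read as $t_\pi\to t_{\pi''}$.
\item $t_\pi\equiv t_{\pi'}$, whenever $\pi$ and $\pi'$ have the same number of parts.
\end{enumerate}
We write $o$ for the variable of $\{\Theta\}$. For $\emptyset\neq P\subsetneq\Theta$, the variable of $\{P,\Theta\setminus P\}$ is called a \emph{split variable} and denoted by $e_P$. We let $e$ be one fixed split variable.
\end{definition}

The proof of the next lemma is related to the correspondence between compatible splits and trees \cite{Buneman}. The atoms force the tree to be a star.

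\begin{lemma}\label{table}
Let $T\models\Delta_\Theta$ with $\#o=1$ and $\#e\leq2$. Suppose that some two rows agree on one split variable and differ on another. Then there is a map $\theta:T\to\Theta$ such that, for all $\pi$ and all $s,s'\in T$,
\[
s(t_\pi)=s'(t_\pi)\quad\text{if and only if}\quad\theta(s)\text{ and }\theta(s')\text{ lie in the same part of }\pi.
\]
\end{lemma}
\begin{proof}
We write $e_i$ and $e_{ij}$ for $e_{\{i\}}$ and $e_{\{i,j\}}$. By (T2) and the assumptions, all split variables have size $2$, and the variables of the three-part partitions have a common size $n$. By (T1), such a variable determines its three split variables and is determined by any two of them. Hence $2\leq n\leq4$.

Suppose that $n=2$, and fix $i\in\Theta$. Any split other than that of $e_i$ has a three-part common refinement with it. By (P1), all split variables then have the same classes as $e_i$, contrary to the assumption.

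Suppose that $n=4$, and let $i,j,k\in\Theta$ be distinct. The variables $e_i,e_j,e_k,e_{ij}$ are functions on the set $T[e_{ij}e_{ik}]$, which has at most four elements. Any two of them determine the variable of a three-part partition, so they jointly take four values. They therefore divide a four-element set into two pairs in four different ways. But there are only three such ways.

Thus $n=3$. Let $P,Q\subseteq\Theta$ be disjoint and nonempty with $P\cup Q\neq\Theta$. The variable of $\{P,Q,\Theta\setminus(P\cup Q)\}$ has three classes, and $e_P$, $e_Q$, $e_{P\cup Q}$ arise from the three different ways of merging two of them. This gives:
\begin{itemize}
\item[$(*)$] There is exactly one pair $(A,B)$ of a class of $e_P$ and a class of $e_Q$ with $A\cap B=\emptyset$. For this pair, $A\cup B$ is a class of $e_{P\cup Q}$, so $A\cup B\neq T$.
\end{itemize}

For $i\neq j$, let $A_i^j$ be the class of $e_i$ that is disjoint from a class of $e_j$. We claim that it does not depend on $j$. Otherwise there are distinct $i,j,k$ such that $A_k^i$ and $A_k^j$ are the two different classes of $e_k$. By $(*)$, we have $A_i^k\subsetneq A_k^j$ and $A_j^k\subsetneq A_k^i$. So $A_i^k$ and $A_j^k$ are disjoint, and their union is a class of $e_{ij}$. Both this class and its complement meet both classes of $e_k$. This contradicts $(*)$ for $P=\{i,j\}$ and $Q=\{k\}$.

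We have obtained pairwise disjoint sets $A_i$ for $i\in\Theta$, where $A_i$ is a class of $e_i$. By $(*)$ and induction, $\bigcup_{i\in P}A_i$ is a class of $e_P$ whenever $\emptyset\neq P\subsetneq\Theta$. Since $e_P$ and $e_{\Theta\setminus P}$ are the same variable, the sets $A_i$ cover $T$. Put $\theta(s)=i$ for $s\in A_i$. The required equivalence now holds for partitions with at most two parts. It extends to all partitions by (T1), as each is obtained from splits by taking common refinements.
\qed\end{proof}

The next lemma allows us to assume that $o$ is constant without using a constancy atom.

\begin{lemma}\label{glue}
Let $\Gamma$ consist of dependence atoms and exact inclusion atoms, and let it contain $u\to o$ for all $u\in V$. If a nonempty team $T$ satisfies $\Gamma$, then so does a team $T'$ with $|T'[u]|=|T[u]|-|T[o]|+1$ for all $u\in V$.
\end{lemma}
\begin{proof}
Choose one row in each class of $o$, and let $s^\circ$ be the chosen row in the class of $s$. Let $*$ be a new value. Define $\hat s(u)=*$ if $s(u)=s^\circ(u)$, and $\hat s(u)=s(u)$ otherwise. Each value of $u$ occurs in only one class of $o$, so $\{\hat s\mid s\in T\}$ has the required sizes.

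If $s(o)=r(o)$, then $\hat s,\hat r$ have the same agreement set as $s,r$. Otherwise, their agreement set is the intersection of those of $s,s^\circ$ and $r,r^\circ$. In both cases it is closed, so the dependence atoms hold. All sizes have changed by the same amount, so the inclusion atoms hold after standardizing.
\qed\end{proof}

Given a set of tiles $W$, let $\Theta=W\times\{0,1\}\times\{0,1\}\times\{1,2,3\}\times\{0,1\}$, with coordinate functions $\tau,\alpha,\beta,\rho,\sigma$. The bits $\alpha$ and $\beta$ will be the parities of a position in the grid, while $\rho$ and $\sigma$ are used for counting. For $i,j\in\{0,1\}$ and $l\in\{1,2,3\}$, define further functions on $\Theta$:
\begin{itemize}
\item $\lambda_i$ is the right colour of $\tau$ if $\alpha=i$, and its left colour otherwise;
\item $\mu_j$ is the top colour of $\tau$ if $\beta=j$, and its bottom colour otherwise;
\item $\sigma_l$ equals $\sigma$ if $\rho=l$, and $0$ otherwise.
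\end{itemize}
For a function $\phi$ on $\Theta$, let $[\phi]$ be the variable of the partition of $\Theta$ into the fibres of $\phi$. We also take new variables $z,h_i,v_j,b_{ij},c,c_l,c_*$. The values of $z$, $h_i$, $v_j$ and $b_{ij}$ are meant to name cells, horizontal pairs of cells, vertical pairs of cells and $2\times2$ squares, respectively.

\begin{definition}
The set $\Gamma_W$ consists of $\Delta_\Theta$, the atoms $u\to o$ for all of the above variables $u$, and the following atoms for all $i,j\in\{0,1\}$ and $l\in\{1,2,3\}$.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item $h_i\leftrightarrow b_{ij}[\beta]$,\quad $v_j\leftrightarrow b_{ij}[\alpha]$,\quad $z\leftrightarrow h_i[\alpha]$.
\item $z\to[\tau]$,\quad $h_i\to[\lambda_i]$,\quad $v_j\to[\mu_j]$.
\item $c\to[\rho]$,\quad $c_l\leftrightarrow c[\sigma_l]$,\quad $c_*\leftrightarrow c[\sigma]$.
\item $b_{ij}\equiv c$,\quad $h_i\equiv c_l$,\quad $v_j\equiv c_l$,\quad $z\equiv c_*$.
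\end{enumerate}
\end{definition}

The set $\Gamma_W$ is computable from $W$. Its inclusion atoms are exact, and its dependence atoms have arity $1$ or $2$.

\begin{lemma}\label{main}
The following are equivalent.
\begin{enumerate}[label=(\arabic*)]
\item $W$ tiles periodically.
\item Some team satisfying $\Gamma_W$ has $\#o=1$, $\#e=2$ and $\#h_0<\#z$.
\item Some team satisfying $\Gamma_W$ has $\#e\leq\#o+1$ and $\#h_0<\#z$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(1)\Rightarrow(2)$. By doubling the period, we get a tiling of some $\mathbb Z_{2k}^2$. We build two auxiliary teams, treating the coordinates of $\Theta$ as variables.

The team $T_1$ has a row for each $(m,n)\in\mathbb Z_{2k}^2$. In this row, $\tau$ is the tile at $(m,n)$, and $\alpha,\beta$ are the parities of $m,n$. Let $I_i$ be the pair $\{m',m'+1\}$ that contains $m$ and in which $m'$ has parity $i$. Define $J_j$ from $n$ in the same way, and put
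\[
z=(m,n),\qquad h_i=(I_i,n),\qquad v_j=(m,J_j),\qquad b_{ij}=(I_i,J_j).
\]
Add at least $2k^2$ further rows, each with new values for $z,h_i,v_j,b_{ij}$, so that every triple $(\tau,\alpha,\beta)$ occurs. For some $B\geq3k^2$, we now have $\#b_{ij}=B$, $\#h_i=\#v_j=B+k^2$ and $\#z=B+3k^2$.

The team $T_2$ has the variables $c,\rho,\sigma$. We let $c$ take $B$ values, each occurring with one value of $\rho$. For each $l$, exactly $k^2$ values of $c$ occur with $\rho=l$ and both values of $\sigma$. The remaining $B-3k^2$ values occur in one row each.

Each row of the product $T_1\times T_2$ gives an element of $\Theta$, and all elements occur. Let $t_\pi$ be the part of $\pi$ containing this element, so that $\#t_\pi=|\pi|$. Let $c_l=(c,\sigma_l)$ and $c_*=(c,\sigma)$, so that $\#c_l=B+k^2$ and $\#c_*=B+3k^2$. The atoms in (G2) hold because the colours match, and the other dependence atoms hold by construction. After standardizing, the inclusion atoms hold as well.

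$(2)\Rightarrow(3)$ is trivial.

$(3)\Rightarrow(1)$. By Lemma~\ref{glue}, we may assume that $\#o=1$ and $\#e\leq2$. Since $\#h_0<\#z$, some two rows agree on $h_0$ and differ on $z$. By (G1), they agree on $[\beta]$ and differ on $[\alpha]$. So Lemma~\ref{table} applies. Through $\theta$, each function $\phi$ on $\Theta$ has a value on each row, and two rows agree on $[\phi]$ exactly when these values are equal.

Let $m_l$ be the number of values of $c$ that occur with $\rho=l$ and with both values of $\sigma$. By (G3), $\#c_l=\#c+m_l$ and $\#c_*=\#c+m_1+m_2+m_3$. By (G4), the numbers $m_l$ have a common value $m$, and we have $\#h_i=\#v_j=\#b_{ij}+m$ and $\#z=\#b_{ij}+3m$. Hence, for all $i$ and $j$,
\begin{equation}\label{balance}
3\#h_i+3\#v_j-2\#z-4\#b_{ij}=0.
\end{equation}

Call the values of $z$ \emph{cells}. A cell determines a tile, a \emph{parity} $(\alpha,\beta)$, and values of all $h_i$, $v_j$ and $b_{ij}$. An \emph{$ij$-square} is the set of cells with a given value of $b_{ij}$. By (G1), the cells in a square have different parities. So there are at most four, and we call a square with four cells \emph{full}.

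Consider an $ij$-square with $n$ cells, in which $\alpha$ and $\beta$ take $n_\alpha$ and $n_\beta$ values. By (G1), it contributes $3n_\beta+3n_\alpha-2n-4$ to the left-hand side of \eqref{balance}. This number is $0$ for $n=1$ and $n=4$. It is at least $1$ for $n=2$, and it is $2$ for $n=3$. Therefore every square is a singleton or full.

Call a cell \emph{active} if all four of its squares are full. Suppose that the $ij$-square of a cell is full. Then the cell shares its value of $h_i$ with another cell, so neither its $i0$-square nor its $i1$-square is a singleton, and both are full. In the same way, using $v_0$ and $v_1$, we can change the first index. Hence every cell of a full square is active. As $\#h_0<\#z$, active cells exist.

For an active cell $\zeta$ of parity $(i,j)$, let $R\zeta$ be the unique other cell with the same value of $h_i$, and let $U\zeta$ be the unique other cell with the same value of $v_j$. These are the cells of parities $(1-i,j)$ and $(i,1-j)$ in the $ij$-square of $\zeta$, so they are active. The parity of $R\zeta$ determines $i$, so $\zeta$ can be recovered from $R\zeta$. Thus $R$, and likewise $U$, permutes the finite set of active cells. The two permutations commute, since $UR\zeta$ and $RU\zeta$ are both the cell of parity $(1-i,1-j)$ in the $ij$-square of $\zeta$.

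By $h_i\to[\lambda_i]$, the right colour of $\zeta$ is the left colour of $R\zeta$. By $v_j\to[\mu_j]$, the top colour of $\zeta$ is the bottom colour of $U\zeta$. Let $k$ be a common multiple of the orders of $R$ and $U$, and fix an active cell $\zeta$. Placing the tile of $R^aU^b\zeta$ at $(a,b)$ gives a tiling of $\mathbb Z_k^2$.
\qed\end{proof}

\begin{theorem}[Undecidability]\label{undec}
Over finite teams, implication for dependence atoms and unary quantity approximate inclusion atoms is undecidable. This holds even when all dependence atoms have arity $1$ or $2$, one assumption is of the form $e\subseteq_1 o$, and all other inclusion atoms are exact. The conclusion can be taken to be an exact inclusion atom, or a dependence atom of arity $1$.
\end{theorem}
\begin{proof}
Let $\Sigma=\Gamma_W\cup\{e\subseteq_1o,\ h_0\subseteq z\}$, and let $\varphi$ be either $z\subseteq h_0$ or $h_0\to z$. In a team satisfying $\Sigma$, the atom $\varphi$ fails if and only if $\#h_0<\#z$. A counterexample to $\Sigma\models\varphi$ therefore satisfies (3) of Lemma~\ref{main}. Conversely, standardizing a team as in (2) gives a counterexample. So $\Sigma\not\models\varphi$ if and only if $W$ tiles periodically.
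\qed\end{proof}

\begin{corollary}
\begin{enumerate}[label=(\alph*)]
\item No proof system with a recursively enumerable derivability relation is sound and complete for the problem in Theorem~\ref{undec}.
\item Implication for functional dependencies and exact unary inclusion dependencies is undecidable over the finite relations in which one designated attribute takes at most two values.
\end{enumerate}
\end{corollary}
\begin{proof}
Finite counterexamples can be enumerated, so a system as in (a) would give a decision procedure. For (b), Lemma~\ref{main} shows that $\Gamma_W\models h_0\to z$ has a counterexample with $\#e\leq2$ if and only if $W$ tiles periodically.
\qed\end{proof}

The arity $2$ in Theorem~\ref{undec} cannot be lowered. The problem for arity $1$ is still hard, because (P2) lets us use an inclusion atom backwards, at a cost that depends on the sizes.

\begin{theorem}[Complexity]\label{conp}
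Over finite teams, implication for dependence atoms of arity $1$ and unary quantity approximate inclusion atoms is coNP-complete. Hardness holds even when the assumptions have approximations at most $1$ and the conclusion is $x\subseteq_4y$.
\end{theorem}
\begin{proof}
Call $w:V\to\mathbb N\setminus\{0\}$ \emph{monotone} if $w(u)\geq w(v)$ for all $u\to v$ in $\Sigma$. In that case, the rows $s_i(u)=\min\{i,w(u)\}$ for $1\leq i\leq\max w$ form a team $T_w$ that has sizes $w$ and satisfies the dependence atoms of $\Sigma$. By (P1) and Lemma~\ref{intervals}, $\Sigma\not\models x\subseteq_ny$ if and only if there are $f,g:V\to\mathbb N$ such that
\begin{equation}\label{ip}
\begin{gathered}
f+g\text{ is monotone},\qquad f(x)-f(y)>n,\\
\delta_{f,g}(u,v)\leq m\quad\text{for all }u\subseteq_mv\text{ in }\Sigma.
\end{gathered}
\end{equation}
This is a system of linear inequalities over the integers, and solvability of such systems is in NP \cite{Papadimitriou}.

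For a dependence atom, we claim that $\Sigma\not\models x\to y$ if and only if there are a closed set $C$ containing $x$ but not $y$, and a function $w:V\to\mathbb N$, such that $w+1_C$ is monotone and $w(u)-w(v)\leq m$ for all $u\subseteq_mv$ in $\Sigma$. Here $1_C$ is the indicator function of $C$. Given a counterexample, let $w$ give its sizes, and let $C$ be the agreement set of two rows violating $x\to y$. If $u\to v$ is in $\Sigma$ with $v\in C$ and $u\notin C$, then $w(u)>w(v)$ by (P1). So $w+1_C$ is monotone. Conversely, the disjoint union of $T_{w+1_C}$ and a two-row team with agreement set $C$ has sizes $w+2$, and standardizing it gives a counterexample. This condition is again in NP.

For hardness, take a formula in conjunctive normal form over $P_1,\dots,P_k$, with three literals in each clause. Let $\Sigma$ contain $o\subseteq a_i$ and $a_i\subseteq_1o$ for each $i\leq k$. For each clause, take new variables $x_j,y_j$ for $j\in\{1,2,3\}$ and add
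\[
x\subseteq_1x_1,\qquad y_1\subseteq_1x_2,\qquad y_2\subseteq_1x_3,\qquad y_3\subseteq_1y.
\]
If the $j$th literal is $P_i$, add $x_j\leftrightarrow a_i$, $y_j\leftrightarrow o$ and $y_j\subseteq_0x_j$. If it is $\neg P_i$, add $x_j\leftrightarrow o$, $y_j\leftrightarrow a_i$ and $y_j\subseteq_1x_j$.

A team satisfying $\Sigma$ gives $P_i$ the truth value $\#a_i-\#o\in\{0,1\}$. By (P2), $d(x_j,y_j)$ is at most the truth value of the $j$th literal. So for each clause, $d(x,y)$ is at most $4$ plus the number of its true literals. If $x\subseteq_4y$ fails, the formula is therefore satisfiable.

Conversely, fix a satisfying valuation. Let $w(o)=w(x)=w(y)=5$, let $w(a_i)$ be $5$ plus the truth value of $P_i$, and extend $w$ along the atoms $\leftrightarrow$. Put $f(x)=5$ and $f(y)=f(o)=f(a_i)=0$. Choose one true literal in each clause. Along the sequence $x,x_1,y_1,x_2,y_2,x_3,y_3,y$, let $f$ drop by one at each step, except that $f(x_j)=f(y_j)$ for the two literals not chosen. Let $g=w-f$.

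For each of the four displayed atoms $u\subseteq_1v$, we have $f(u)-f(v)=1$ and $w(u)-w(v)\leq1$, so $\delta_{f,g}(u,v)=1$. For the atom $y_j\subseteq_mx_j$ of a literal with truth value $t$, we have $w(y_j)-w(x_j)=m-t$ and $-t\leq f(y_j)-f(x_j)\leq0$, so $\delta_{f,g}(y_j,x_j)\leq m$. The conditions for the atoms between $o$ and $a_i$ are immediate. Thus \eqref{ip} holds with $n=4$.
\qed\end{proof}

\section{Ratio approximate inclusion with dependence}

For ratio atoms too, it is not enough to add approximations along a chain of inclusions. For $p+q\leq1$, we have
\[
\{a\subseteq_px,\ a\subseteq_py,\ x\subseteq_qb,\ y\subseteq_qb,\ a\to b,\ y\to x\}\models x\subseteq_{p+q}y.
\]
Indeed, (P2) gives $d(x,y)\leq2p|T|+\#x-\#a$ and $d(x,y)\leq2q|T|+\#b-\#y$, and the claim follows from (P1) by averaging. A similar balancing of two bounds gives the missing rule for approximate dependence in \cite{FHHH}. We show that, without constancy atoms, one linear program captures all such consequences.

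Let $\Sigma$ consist of unary ratio atoms and a set $F$ of dependence atoms of positive arity. Write $u\Rightarrow v$ if $v$ belongs to the least closed set containing $u$. The \emph{graph of $\Sigma$} has an edge from $u$ to $v$ if $u\Rightarrow v$, or if the exact atom $v\subseteq u$ is in $\Sigma$. We refer to its strongly connected components as \emph{components}.

\begin{definition}
The set $\Sigma$ is \emph{saturated} if $u\Rightarrow v$ implies $v\Rightarrow u$ whenever $u$ and $v$ lie in the same component.
\end{definition}

In a team satisfying $\Sigma$, sizes do not increase along edges, so they are constant on components. If $u,v$ violate the definition, then $\Sigma\models v\to u$ by (P1). This is the cycle argument of \cite{CKV}. By repeatedly adding such atoms, at most $|V|^2$ in all, we obtain an equivalent saturated set in polynomial time.

Let $k=|V|$. Number the components $1,2,\dots$ so that no edge leads to a smaller number, and let $i(u)$ be the number of the component of $u$. The next lemma says that, up to a small error, the graph is the only obstacle to prescribing the relative sizes of the variables. Related counting constructions for exact dependencies appear in \cite{CKV,AB}.

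\begin{lemma}\label{realize}
Let $\Sigma$ be saturated and without constancy atoms, and let $\varepsilon>0$. Let $\omega:V\to[0,1]\cap\mathbb Q$ have maximum $1$ and be non-increasing along edges. Then there is a nonempty team $T\models F$ whose sizes are constant on components and satisfy $\omega(u)\leq\#u/|T|\leq\omega(u)+\varepsilon$ for all $u\in V$.
\end{lemma}
\begin{proof}
Suppose first that $\omega$ takes only the values $0$ and $1$, and let $D=\omega^{-1}(0)$. No edge leaves $D$. Call $u$ and $v$ equivalent if $u\Rightarrow v\Rightarrow u$, and let $S$ contain one representative of each equivalence class in $D$. Put $S_v=\{r\in S\mid r\Rightarrow v\}$. This set is empty for $v\notin D$. For $v\in D$, saturation shows that it consists of the representative of $v$ and at most $k-1$ variables from earlier components. By induction on $i(r)$, the integers
\[
a_r:=k^{i(r)}-\sum_{r'\in S_r\setminus\{r\}}a_{r'}\qquad(r\in S)
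\]
satisfy $1\leq a_r\leq k^{i(r)}$. Moreover, $\sum_{r\in S_v}a_r=k^{i(v)}$ for all $v\in D$.

Fix an integer $Q\geq1/\varepsilon$. For each tuple $\xi\in\prod_{r\in S}\{1,\dots,Q^{a_r}\}$, take the row that assigns to $v$ the restriction of $\xi$ to $S\setminus S_v$. These rows are distinct because $D\neq V$. If two tuples differ exactly on $J\subseteq S$, then their rows have the agreement set $\bigcap_{r\in J}\{v\mid r\Rightarrow v\}$, which is closed. Hence the team satisfies $F$. The ratio $\#v/|T|$ is $1$ for $v\notin D$ and $Q^{-k^{i(v)}}\leq\varepsilon$ for $v\in D$, as required.

In general, let $M$ be a common denominator of the values of $\omega$. Then $\omega$ is the average of the indicator functions of the sets $\{u\mid M\omega(u)\geq j\}$ for $1\leq j\leq M$. The first case gives a team for each of them. Replace these teams by disjoint unions of copies of themselves, so that all have equally many rows. The disjoint union of the resulting $M$ teams is as required, by (P4).
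\qed\end{proof}

\begin{definition}
A \emph{solution} for $\Sigma$ is a pair of functions $f,g:V\to\mathbb Q_{\geq0}$ such that, with $\omega=f+g$,
\begin{enumerate}[label=(L\arabic*),leftmargin=*]
\item $\omega(u)\leq1$ for all $u\in V$,
\item $\omega(u)\geq\omega(v)$ whenever $u\Rightarrow v$,
\item $\delta_{f,g}(u,v)\leq q$ for all $u\subseteq_qv$ in $\Sigma$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lp}
Let $\Sigma$ be saturated and without constancy atoms. Then $\Sigma\models x\subseteq_py$ if and only if every solution satisfies $f(x)-f(y)\leq p$.
\end{lemma}
\begin{proof}
Given a counterexample $T$, divide the functions from Lemma~\ref{intervals}(a) by $|T|$. This gives a solution with $f(x)-f(y)>p$.

Conversely, let $(f,g)$ be such a solution. We first make room for the error in Lemma~\ref{realize}. Choose a rational $\eta>0$ such that $\eta k$ is smaller than $1$ and than every positive approximation in $\Sigma$. Then $f_0=0$ and $g_0(u)=\eta(k-i(u))$ form a solution. It satisfies $g_0(u)-g_0(v)<q$ for each $u\subseteq_qv$ in $\Sigma$ with $i(u)\neq i(v)$, since $q=0$ implies $i(v)<i(u)$. Replace $(f,g)$ by a convex combination in which $(f_0,g_0)$ has a small positive rational weight. Then still $f(x)-f(y)>p$, and for some $\varepsilon>0$,
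\begin{equation}\label{slack}
g(u)-g(v)\leq q-\varepsilon\qquad\text{and}\qquad\omega(u)-\omega(v)\leq q-\varepsilon
\end{equation}
for each $u\subseteq_qv$ in $\Sigma$ with $i(u)\neq i(v)$. By adding a constant to $g$, we may also assume that $\max\omega=1$.

By (L2) and (L3), $\omega$ is non-increasing along edges. Let $T$ be the team from Lemma~\ref{realize}, and let $N=|T|$. By taking disjoint copies, we may assume that $f':=Nf$ has integer values. Put $g'(u)=\#u-f'(u)$. Then $g'(u)-Ng(u)=\#u-N\omega(u)$ lies between $0$ and $\varepsilon N$, and it is constant on components. Hence $g'\geq0$, and $\delta_{f',g'}(u,v)\leq qN$ for each $u\subseteq_qv$ in $\Sigma$. Here we use (L3) when $i(u)=i(v)$, and (L3) together with \eqref{slack} otherwise. After the renaming of Lemma~\ref{intervals}(b), the team satisfies $\Sigma$, and $d(x,y)\geq f'(x)-f'(y)>pN$.
\qed\end{proof}

\begin{theorem}[Complexity]\label{ptime}
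Over finite teams, implication for dependence atoms of positive arity and unary ratio approximate inclusion atoms is in PTIME. From such assumptions $\Sigma$, the least $p$ with $\Sigma\models x\subseteq_py$ can be computed in polynomial time.
\end{theorem}
\begin{proof}
Saturate $\Sigma$. By Lemma~\ref{lp}, the least $p$ is the maximum of $f(x)-f(y)$ subject to (L1)--(L3). This is a feasible and bounded linear program of polynomial size, so it can be solved in polynomial time \cite{Khachiyan}.

Now let the conclusion $\varphi$ be a dependence atom, and let $\Sigma_0$ be $\Sigma$ without its atoms of positive approximation. Suppose that $T$ is a counterexample to $\Sigma_0\models\varphi$. Add a row that assigns one new value to all variables. The team still satisfies $\Sigma_0$ and violates $\varphi$, and $d$ is unchanged, while $|T|$ has grown. After enough such steps, it satisfies $\Sigma$. Thus $\Sigma\models\varphi$ if and only if $\Sigma_0\models\varphi$. The latter is finite implication for functional and exact unary inclusion dependencies, which is in PTIME \cite{CKV}.
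\qed\end{proof}

A constancy atom prevents us from taking disjoint unions. It also lets ratio atoms detect a difference of one value between two large sizes, which is all that Lemma~\ref{main} needs.

\begin{theorem}[Undecidability]\label{undecratio}
Over finite teams, implication for dependence atoms and unary ratio approximate inclusion atoms is undecidable if constancy atoms are allowed. This holds even with one constancy atom, all other dependence atoms of arity $1$ or $2$, and approximations in $\{0,\frac13,\frac12\}$.
\end{theorem}
\begin{proof}
Take new variables $a,a_0,x,y$ and $x_j,y_j$ for $j\in\{1,2,3\}$. Let $\Sigma$ consist of $\Gamma_W$ and the atoms
\begin{gather}
{=}(a_0),\qquad a\subseteq_{1/2}a_0,\qquad o\to x,\notag\\
a\to x_1,\quad a\to x_2,\quad z\to x_3,\quad y_1\to o,\quad y_2\to e,\quad y_3\to h_0,\notag\\
x\subseteq x_1,\quad y_1\subseteq x_1,\quad y_1\subseteq x_2,\quad y_2\subseteq x_2,\quad y_2\subseteq y,\label{chain1}\\
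x\subseteq_{1/3}x_3,\quad y_3\subseteq x_3,\quad y_3\subseteq y.\label{chain2}
\end{gather}
We show that $\Sigma\not\models x\subseteq_{1/3}y$ if and only if $W$ tiles periodically.

Let $T$ be a counterexample, and put $N=|T|$ and $L=d(x,y)>N/3$. Then $\#o\geq\#x\geq L$ and $2\#a\leq N+2<3L+2$. By (P1), (P2) and \eqref{chain1},
\[
L\leq(\#x_1-\#y_1)+(\#x_2-\#y_2)\leq2\#a-\#o-\#e.
\]
So $\#e-\#o\leq2\#a-2\#o-L<2$. In the same way, \eqref{chain2} gives $L\leq N/3+\#z-\#h_0$, so $\#h_0<\#z$. The restriction of $T$ to the variables of $\Gamma_W$ therefore satisfies (3) of Lemma~\ref{main}.

Conversely, take a team as in (2) of Lemma~\ref{main}, and an odd number $L$ at least as large as its number of rows. Add $L-1$ rows, each assigning one new value to all variables. The team still satisfies $\Gamma_W$, and now $\#o=L$, $\#e=L+1$ and $\#h_0<\#z$.

Put $N=3L-1$ and $K=(3L+1)/2$. List all the rows, with repetitions, in a list of length $N$. Let $y$ take the values $L+1,\dots,L+N$ along the list, so that we get a team with $N$ rows. Let $a$ take each of the values $1,\dots,K$, and let $a_0$ be constantly $1$. Define the remaining variables as the renamed copies in Table~\ref{copies}.

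The dependence atoms and the exact inclusion atoms hold by construction. Finally, $d(a,a_0)=K-1=N/2$ and $d(x,x_3)=L-1\leq N/3$, whereas $d(x,y)=L>N/3$.
\qed\end{proof}

\begin{table}[t]
\centering
\caption{The remaining variables of the counterexample team in Theorem~\ref{undecratio}. Each takes all integer values from its least to its greatest.}
\label{copies}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lccccccc}
\toprule
 & $x$ & $x_1$ & $y_1$ & $x_2$ & $y_2$ & $x_3$ & $y_3$\\
\midrule
copy of & $o$ & $a$ & $o$ & $a$ & $e$ & $z$ & $h_0$\\
least & $1$ & $1$ & $K{-}L{+}1$ & $K{-}L{+}1$ & $L{+}1$ & $L$ & $L{+}1$\\
greatest & $L$ & $K$ & $K$ & $2L{+}1$ & $2L{+}1$ & $L{+}\#z{-}1$ & $L{+}\#h_0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and future work}

Unary quantity and ratio atoms behave alike on their own, but not in the presence of dependence atoms. For dependence atoms of positive arity, finite implication is undecidable with quantity atoms and in PTIME with ratio atoms. The quantity problem drops to coNP-complete for arity $1$, and the ratio problem becomes undecidable when arity $0$ is also allowed. We mention three open questions.

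Lemma~\ref{lp} gives an algorithm, but we have not given a proof system in the language of the atoms. The dual of the linear program suggests a rule schema that generalizes both the averaging example and the cycle rules of \cite{CKV}. It would be useful to find a simple form for it.

Our reduction uses dependence atoms whose left-hand sides are not keys. We do not know whether implication for keys and unary quantity atoms is decidable.

Finally, the dependence atoms could be approximate as well. Unary approximate dependence atoms have a complete proof system \cite{FHHH}, and so do unary ratio atoms \cite{Haggblom}. The complexity of their combination remains to be determined.

\end{document}
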